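\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Worst-Case Sensor Counts for Cone-Invariant and Multi-Agent Systems against Oscillatory Zero-Dynamics Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

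\begin{document}
\maketitle

\begin{abstract}
One sensor is known to remove all real unstable zeros that a single attacker could exploit in a stable irreducible cone-invariant system or a strongly connected multi-agent system. This paper asks how many coordinate sensors are needed to remove the complex unstable zeros as well, when the defender knows the model and the attacked state need not stay in a cone. For stable irreducible cone-invariant systems of order $n\ge5$, with a known attacked coordinate and all coordinate vectors in the dual cone, the worst case is exactly $\lfloor (n-1)/2\rfloor$. For $n$ double integrators with one attacked actuator at an unknown location, we construct consensus networks that need $\lfloor (n-1)/2\rfloor$ sensors. Conversely, $\lfloor n/2\rfloor$ sensors suffice if holding any one agent fixed leaves no exponentially growing motion, as is the case in our construction, and $\lfloor 2n/3\rfloor$ suffice without this condition. When a null set of arc weights is disregarded, the worst case is $n/3$ for double integrators and $n/4$ for single integrators, each to within one sensor.
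\end{abstract}

\section{Introduction}\label{sec:1}
Power grids, vehicle formations and other cyber-physical systems are supervised through far fewer measurements than they have states. An adversary who controls an actuator can exploit this. A \emph{zero-dynamics attack} excites an invariant zero of the system, so that the sensors report a trajectory that could have occurred without any attack \cite{PDB,TSSJ}. If the zero has positive real part, the true state diverges meanwhile.

Several defenses have been proposed. In \cite{TSSJ}, attacks are revealed by adding measurements or modifying the system. Graph conditions that restrict the zero dynamics of a network are given in \cite{PBB,WLS}. In \cite{MAZ}, the topology of a second-order network is switched. In \cite{NTM}, self-loop gains move the finite zeros to the left, and monitors on a dominating set take care of the zeros at infinity.

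The closest work is that of Chen, Wei, Chen, Sandberg, Johansson and Chen \cite{CWC}, which leaves the dynamics untouched and uses one sensor. They show that any admissible sensor removes all \emph{real} unstable zeros of a stable irreducible cone-invariant system, and likewise of a strongly connected network of single or double integrators. They also show that complex zeros yield undetectable oscillatory attacks. For cone-invariant systems they exclude these by requiring the attacked state to remain in the cone. No such constraint is available for double integrators, or when the states are deviations from an operating point. Complex unstable zeros do occur in networks, for instance when a short weak path competes with a long strong one \cite{TR}. Nguyen, Anand, Teixeira and Medvedev \cite{NATM} exclude positive real zeros for a related second-order model, and leave the complex zeros to future work. We are not aware of an earlier determination of the worst-case number of sensors that these zeros cost.

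In this paper we show that the one-sensor guarantee has no extension to complex zeros with fewer than about $n/2$ sensors, and we prove matching upper bounds in several settings. The table gives our bounds on the worst case over systems with $n\ge5$ coordinates or agents. In every row there is one attacked actuator, the defender knows the model, and the attacked state is unconstrained. All networks are strongly connected, and the attacked agent is unknown. A network is \emph{pinning-stable} if it has no exponentially growing motion when any one agent is held at zero. This holds for all undirected networks and all networks of single integrators.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc}
\hline
Class & Lower bound & Upper bound\\
\hline
Cone-invariant as in \eqref{eq:class}, known location & $\lfloor (n-1)/2\rfloor$ & $\lfloor (n-1)/2\rfloor$\\
Double integrators, pinning-stable & $\lfloor (n-1)/2\rfloor$ & $\lfloor n/2\rfloor$\\
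Double integrators, almost all arc weights & $\lfloor (n-1)/3\rfloor$ & $\lceil n/3\rceil$\\
Single integrators, almost all arc weights & $\lfloor (n-1)/4\rfloor$ & $\lceil n/4\rceil$\\
\hline
Double integrators, all weights & $\lfloor (n-1)/2\rfloor$ & $\lfloor 2n/3\rfloor$\\
Single integrators, all weights & $\lfloor (n-1)/4\rfloor$ & $\lfloor n/2\rfloor$\\
\hline
\end{tabular}
\end{center}
In the first four rows the bounds differ by at most one. In the last two we determine the order of growth but not the constant.

Section \ref{sec:2} collects the background, and Section \ref{sec:3} defines the attacks. Section \ref{sec:4} treats cone-invariant systems. Section \ref{sec:5} gives a placement rule for multi-agent systems and the network that matches it. Section \ref{sec:6} discusses generic weights. Examples follow in Section \ref{sec:7}, and Section \ref{sec:8} concludes.

\section{Mathematical Preliminaries}\label{sec:2}
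We write $\ii=\sqrt{-1}$ and $\V=\{1,\dots,n\}$, where $n\ge2$. The coordinate vectors are $e_j$, the all-ones vector is $\one$, and $M_U$ is the principal submatrix of $M$ indexed by $U$.

\subsection{Cone-Invariant Systems}
A convex cone $\K\subset\R^n$ is \emph{proper} if it is closed and pointed and has nonempty interior. Its dual is $\K^*=\{y:y^\top x\ge0\text{ for all }x\in\K\}$. A matrix $A$ is cross-positive over a proper cone $\K$ if and only if $e^{At}\K\subset\K$ for all $t\ge0$ \cite{SV}. As in \cite{CWC}, $\varpi'(\K)$ denotes the cross-positive matrices that are $\K$-\emph{irreducible}, that is, have no eigenvector on the boundary of $\K$. We use the following result.

\begin{lemma}[{\cite[Section 4]{CWC}}]\label{lem:real}
If $A\in\varpi'(\K)$ is Hurwitz, $e_a\in\K$ and $e_j\in\K^*$, then $e_j^\top(sI-A)^{-1}e_a>0$ for all real $s\ge0$.
\end{lemma}

For $\K=\R^n_+$, the set $\varpi'(\K)$ consists of the irreducible Metzler matrices.

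\subsection{Graphs}
Let $\G=(\V,\E)$ be a strongly connected digraph without loops. An arc $m\to j$ means that agent $j$ uses the state of agent $m$. It has a weight $w_{jm}>0$, and $w_{jm}=0$ if there is no such arc. The Laplacian is defined by
\[
(Lx)_j=\sum_m w_{jm}(x_j-x_m).
\]
The network is \emph{undirected} if $L=L^\top$. For $T\subset\V$, let $\G[T]$ be the induced subgraph, and let $\partial T$ be the set of vertices outside $T$ that receive an arc from $T$. Paths are directed and have no repeated vertices.

\section{Undetectable Attacks}\label{sec:3}
Consider $\dot x=Ax+bd$, $y=Cx$. A number $s\in\C$ is an \emph{invariant zero} if
\[
(sI-A)x_0=bd_0,\qquad Cx_0=0
\]
for some $x_0\neq0$ and $d_0\in\C$. It is \emph{unstable} if $\re s>0$. The input $\re(e^{st}d_0)$, together with the initial offset $\re x_0$, then adds the unbounded term $\re(e^{st}x_0)$ to the state and nothing to the output. These are the attacks characterized in \cite[Section 3]{CWC}. We do not impose the further requirement that the state stay in a cone.

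\begin{definition}\label{def:secure}
A set $S\subset\V$ of sensor locations is \emph{secure} if, for every allowed attack location, the system has no unstable invariant zero. The least size of a secure set is denoted by $\sigma$.
\end{definition}

We consider three types of networks, in which the actuator of an arbitrary agent $a\in\V$ may be attacked. With $K=\diag(k_j)$, they are
\begin{align}
\dot\xi&=-L\xi-K\xi+e_ad, &&k_j\ge0,\tag{I}\\
\ddot\xi&=-L\xi-K\dot\xi+e_ad, &&k_j>0,\tag{II}\\
\ddot\xi&=-L\xi-rL\dot\xi+e_ad, &&r>0.\tag{III}
\end{align}
Type (I) with $K=0$ and types (II) and (III) are the protocols of \cite[Section 5]{CWC}. A stable positive system with irreducible matrix also takes the form (I) once its states are scaled by the Perron vector. A sensor at agent $j$ reads $\xi_j$.

For the three types, respectively, put
\[
\phi_j(s)=s+k_j,\qquad \phi_j(s)=s^2+k_js,\qquad \phi_j(s)=\frac{s^2}{1+rs},
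\]
and let $\Phi(s)=\diag(\phi_j(s))$ and $M(s)=\Phi(s)+L$. We write $\phi$ when all $\phi_j$ agree. In each case $\phi_j(s)>0$ for real $s>0$, and
\begin{equation}\label{eq:im}
\im\phi_j(s)>0\qquad\text{if }\re s>0\text{ and }\im s>0.
\end{equation}
For type (III) this follows from $0<\arg(1+rs)<\arg s<\pi/2$.

A \emph{mode launched at $a$} is a pair $(s,x)$ with $\re s>0$, $x\in\C^n\setminus\{0\}$ and
\begin{equation}\label{eq:mode}
\phi_j(s)x_j+(Lx)_j=0\qquad\text{for all }j\ne a.
\end{equation}
Substituting $\xi=e^{st}x$ shows that $S$ is secure exactly when no mode vanishes on $S$. Since $\dot\xi=s\xi$, it makes no difference whether a monitored agent reports its position, its velocity, or both.

For real $s>0$, the matrix $-M(s)$ is irreducible and Metzler, and it is Hurwitz by diagonal dominance. Lemma \ref{lem:real} gives $M(s)^{-1}>0$ entrywise. Hence
\begin{equation}\label{eq:nonreal}
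\text{a mode $(s,x)$ in which $x$ has a zero entry has } s\notin\R.
\end{equation}

\begin{definition}
A network is \emph{pinning-stable} if $M(s)_{\V\setminus\{a\}}$ is invertible for all $a\in\V$ and $\re s>0$.
\end{definition}

Equivalently, every mode launched at $a$ has $x_a\ne0$. The condition thus says that a defender who knew the attacked agent could succeed by monitoring it. Networks of type (I) are pinning-stable by strict diagonal dominance. Undirected networks of any type are pinning-stable as well: for nonreal $s$ and $y\ne0$, \eqref{eq:im} gives $\im y^*M(s)y\ne0$, and real $s$ is covered by \eqref{eq:nonreal}.

\section{Sensor Placement}\label{sec:4}
This section concerns the system $\dot x=Ax+e_ad$ with outputs $x_j$, $j\in S$, where for some proper cone $\K$
\begin{equation}\label{eq:class}
A\in\varpi'(\K)\text{ is Hurwitz},\qquad e_a\in\K,\qquad e_1,\dots,e_n\in\K^*.
\end{equation}
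The location $a$ is fixed and known. Every coordinate is an admissible sensor in the sense of \cite{CWC}, and any one of them removes all real unstable zeros.

\begin{theorem}\label{thm:cone}
For $n\ge5$, the maximum of $\sigma$ over all systems of order $n$ satisfying \eqref{eq:class} is $\lfloor (n-1)/2\rfloor$.
\end{theorem}

Write $\chi(s)=\det(sI-A)$ and $e_j^\top(sI-A)^{-1}e_a=N_j(s)/\chi(s)$. Then $\deg N_a=n-1$, and $\deg N_j\le n-2$ for $j\ne a$. As $A$ is Hurwitz, $S$ is secure if and only if the $N_j$, $j\in S$, have no common root with positive real part. The lower bound rests on the next lemma, which lets us prescribe these numerators.

\begin{lemma}\label{lem:realize}
Let $N_1,\dots,N_n$ be linearly independent monic real polynomials of fixed degrees $d_1=n-1$ and $d_2,\dots,d_n\le n-2$, whose coefficients depend continuously on $\varepsilon\ge0$. Suppose that at $\varepsilon=0$ all coefficients are nonnegative and all constant terms are positive. Then for all small $\varepsilon>0$, the $N_j$ are the numerators of a system satisfying \eqref{eq:class} with $a=1$.
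\end{lemma}

\begin{proof}
Let $\chi(s)=\prod_{m=1}^n(s+m\varepsilon)$. The $N_j$ form a basis of the polynomials of degree below $n$. A change of coordinates in the companion realization therefore gives $(A,b)$ with characteristic polynomial $\chi$ and $(sI-A)^{-1}b=(N_j/\chi)_j$. Multiplying by $s$ and letting $s\to\infty$ shows that $b=e_1$.

Put $\tau=(1-e^{-\varepsilon t})/\varepsilon$. The inverse Laplace transform of $1/\chi$ is $e^{-\varepsilon t}\tau^{n-1}/(n-1)!$. Since $d\tau/dt=1-\varepsilon\tau$, we obtain
\[
e_j^\top e^{At}e_1=e^{-\varepsilon t}P_j(\tau),\qquad
P_j=N_j(D)\frac{\tau^{n-1}}{(n-1)!},\qquad D=(1-\varepsilon\tau)\frac{d}{d\tau}-\varepsilon .
\]
The operator $D$ does not raise the degree of a polynomial, and lowers its order of vanishing at $0$ by at most one. Hence $P_j=\tau^{n-1-d_j}R_j$, where $\deg R_j\le d_j$ and the coefficients of $R_j$ are continuous in $\varepsilon$. At $\varepsilon=0$ these coefficients are nonnegative, and those of $1$ and $\tau^{d_j}$ are positive. Thus $R_j(\tau)/(1+\tau^{d_j})$ has a positive lower bound on $[0,\infty)$, and this persists for small $\varepsilon>0$. Fix such an $\varepsilon$.

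The curve $z(t)=e^{(A+\varepsilon I)t}e_1$ lies in $\R^n_+$. It converges to the entrywise positive vector $v=(P_j(1/\varepsilon))_j$, which is an eigenvector of $A$ for $-\varepsilon$. Let $v_2,\dots,v_n$ be real eigenvectors for the other eigenvalues, scaled so that $v\pm v_m\in\R^n_+$. Let $\mathcal C$ be the closed convex hull of the points $z(t)$, $t\ge0$, and $v\pm v_m$, $2\le m\le n$. This is a compact subset of the affine hyperplane $v+\operatorname{span}(v_2,\dots,v_n)$. It has $v$ in its relative interior, and $e^{(A+\varepsilon I)t}$ maps it into itself for $t\ge0$.

The cone $\K$ generated by $\mathcal C$ is therefore proper and invariant under $e^{At}$. It contains $v$ in its interior and contains no nonzero multiple of any $v_m$, so $A\in\varpi'(\K)$. Finally, $e_1=z(0)\in\K$, and $\K\subset\R^n_+$ gives $e_j\in\K^*$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
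\emph{Lower bound.} Let $k=\lfloor(n-1)/2\rfloor$, $q_l(s)=(s-\varepsilon)^2+l^2$ and $Q=q_1\cdots q_k$. Set
\[
N_{2l}=Q/q_l,\qquad N_{2l+1}=(s+1)Q/q_l,\qquad 1\le l\le k.
\]
For odd $n$ let $N_1=Q$. For even $n$ let $N_1=(s+1)Q$ and $N_n=Q$. Evaluating a linear relation at the two roots of $q_l$ shows that $N_{2l}$ and $N_{2l+1}$ do not occur in it, and the remaining polynomials have distinct degrees. So the $N_j$ are independent, and Lemma \ref{lem:realize} applies. A set $S$ with $|S|<k$ misses some pair $\{2l,2l+1\}$. All $N_j$ with $j\in S$ then vanish at $\varepsilon+\ii l$.

\emph{Upper bound.} Let $S$ be a secure set of least size $t$. Suppose that $t\ge n/2$, so that $t\ge3$. For each $j\in S$, the numerators indexed by $S\setminus\{j\}$ have a common unstable root that is not a root of $N_j$. By Lemma \ref{lem:real} this root is nonreal, and no numerator is identically zero. Let $q_j$ now denote the monic real quadratic with this root. The $q_j$ are distinct, and $Q_j=\prod_{l\in S\setminus\{j\}}q_l$ divides $N_j$. Taking $j\ne a$ gives $2(t-1)\le n-2$, so $n=2t$. Since $\deg N_j\le 2t-1$, the nonreal roots of $N_j$ are exactly those of $Q_j$, for every $j\in S$.

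Every $N_m$, $m\in\V$, is divisible by some $Q_j$. Otherwise two of the quadratics, say $q_j$ and $q_{j'}$, do not divide $N_m$. The common unstable roots of the numerators indexed by the nonempty set $S\setminus\{j,j'\}$ are just the roots of $q_jq_{j'}$. So $(S\setminus\{j,j'\})\cup\{m\}$ would be secure, contrary to minimality.

By their degrees, each of the $n-1$ polynomials $N_m$, $m\ne a$, is thus a scalar multiple of one of the $t$ polynomials $Q_j$. As $n-1>t$, they are linearly dependent, so $(A,e_a)$ is not controllable. The entries of $(sI-A)^{-1}e_a$ then have a proper divisor of $\chi$ as a common denominator. Hence all $N_m$ vanish at some eigenvalue of $A$. This is impossible, because $A$ is Hurwitz and all roots of the $Q_j$ have positive real part.
\end{proof}

\section{Multi-Agent Systems}\label{sec:5}
For networks the attacked agent is unknown, so one set of sensors has to serve $n$ different inputs. We first show that about $n/2$ sensors still suffice under pinning stability, and then that double integrators can need this many.

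\subsection{Sensor Placement Strategy}
Call $S\subset\V$ \emph{independent} if the submatrix of $L$ with rows in $S$ and columns outside $S$ has full row rank. An inclusion-maximal independent set can be found by one pass through the agents, with one rank test for each. It does not depend on the gains or on the type of the network, and no zeros have to be computed.

\begin{theorem}\label{thm:upper}
Consider a strongly connected network of type (I), (II) or (III), and let $S_0$ be a maximal independent set.
\begin{enumerate}
\item[(1)] We have $1\le|S_0|\le n/2$, and no mode launched outside $S_0$ vanishes on $S_0$.
\item[(2)] If the network is pinning-stable, then $S_0$ is secure, and so $\sigma\le\lfloor n/2\rfloor$.
\item[(3)] In all cases, $\sigma\le\lfloor 2n/3\rfloor$.
\end{enumerate}
\end{theorem}

Adding measurements one at a time to shrink the space of hidden motions is an idea found in \cite{TSSJ}. The factor $1/2$ comes from the following observation, by which a sensor that detects an oscillation removes two real dimensions.

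\begin{lemma}\label{lem:two}
Let $(s,x)$ be a mode launched at $a$ with $s\notin\R$, and let $x_j\ne0$ for some $j\neq a$. If a subspace $\Z\subset\R^n$ contains $\re x$ and $\im x$, then $\pi_j:y\mapsto(y_j,(Ly)_j)$ maps $\Z$ onto $\R^2$.
\end{lemma}

\begin{proof}
Otherwise $\alpha y_j+\beta(Ly)_j=0$ on $\Z$ for some real $(\alpha,\beta)\ne0$. By \eqref{eq:mode}, $(\alpha-\beta\phi_j(s))x_j=0$. But $\phi_j(s)$ is nonreal by \eqref{eq:im}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Define $\Z(S)=\{y\in\R^n:\pi_j(y)=0\text{ for all }j\in S\}$. Then $S$ is independent if and only if $\dim\Z(S)=n-2|S|$. Singletons are independent by strong connectivity. Hence $\nu=|S_0|$ satisfies $1\le\nu\le n/2$. By maximality,
\begin{equation}\label{eq:max}
\text{every $\pi_j$ has rank at most one on }\Z(S_0).
\end{equation}

Let $(s,x)$ be a mode launched at $a$ that vanishes on $S_0$. By \eqref{eq:nonreal}, $s\notin\R$. Also $x_j\ne0$ for some $j\ne a$, since otherwise \eqref{eq:mode} fails at an out-neighbor of $a$. By Lemma \ref{lem:two} and \eqref{eq:max}, $\re x$ and $\im x$ cannot both lie in $\Z(S_0)$. On the other hand, \eqref{eq:mode} gives $(Lx)_m=0$ for $m\in S_0\setminus\{a\}$. Therefore
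\begin{equation}\label{eq:left}
a\in S_0\qquad\text{and}\qquad (Lx)_a\ne0.
\end{equation}
This proves (1). It also gives $x_a=0$, which pinning stability forbids. This proves (2).

For (3), we enlarge $S_0$ step by step. For $S\supset S_0$ and $a\in S_0$, let $\Z_a(S)$ be defined by the equations of $\Z(S)$ with $(Ly)_a=0$ omitted. Call $a$ \emph{settled} if $\Z_a(S)=\Z(S)$. A settled agent remains settled when $S$ grows.

Suppose that a mode $(s,x)$ launched at $a$ vanishes on $S$. Then \eqref{eq:left} holds, and $\re x,\im x\in\Z_a(S)$. So $a$ is not settled, and $\dim\Z_a(S)=\dim\Z(S)+1$. Choose $j$ with $x_j\ne0$, and let $S'=S\cup\{j\}$. Lemma \ref{lem:two} and \eqref{eq:max} give
\[
\dim\Z_a(S')=\dim\Z(S)-1\le\dim\Z(S').
\]
Since $\Z(S')\subset\Z_a(S')$, equality holds. The step thus settles a new agent of $S_0$ and lowers $\dim\Z$ by one. After at most $\min(\nu,n-2\nu)$ steps we reach a secure set. Its size is at most $\min(2\nu,n-\nu)\le2n/3$.
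\end{proof}

\subsection{Double-Integrator Agent Dynamics}

\begin{theorem}\label{thm:lower}
Let $n\ge3$. Consider type (II) with $K=\kappa I$ for any given $\kappa>0$, or type (III) with any given $r>0$. There are positive weights on the complete digraph such that the network reaches consensus, is pinning-stable, and has the following property. For every $S$ with $|S|<\lfloor(n-1)/2\rfloor$, some mode launched outside $S$ vanishes on $S$.
\end{theorem}

With Theorem \ref{thm:upper}, this shows that the worst case over pinning-stable networks is exactly $(n-1)/2$ for odd $n$, and is $n/2-1$ or $n/2$ for even $n$.

Put $k=\lfloor(n-1)/2\rfloor$. Split the agents into $n-k$ blocks, of which the first $k$ are pairs and the rest are singletons. With $\beta_l=l\,n$, define
\begin{equation}\label{eq:L}
B_l=\begin{bmatrix}\beta_l&-1\\1&\beta_l\end{bmatrix}\ \ (l\le k),\qquad
B_l=[\beta_l]\ \ (l>k),\qquad
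L_0=B\Bigl(I-\frac1n\one\one^\top\Bigr),
\end{equation}
where $B=\diag(B_1,\dots,B_{n-k})$. The Laplacian will be $\gamma L_0$ for a suitable $\gamma>0$. An attacker who keeps the mean position at zero makes $L_0$ act as $B$, and $B$ has nonreal eigenvalues in every pair. Nevertheless, the spectrum of $L_0$ is real.

\begin{lemma}\label{lem:spec}
The matrix $L_0$ is the Laplacian of a complete digraph with positive weights. Its eigenvalues are $0$ and $n-1$ distinct positive numbers. Every principal submatrix of order $n-1$ has only positive real eigenvalues.
\end{lemma}

Identity \eqref{eq:det} below says that the nonzero eigenvalues of $L_0$ are the critical points of $\det(zI-B)$. Matrices with this property are known from the geometry of polynomials \cite{Per,CN}.

\begin{proof}
Let $u=B\one$, so that $L_0=B-u\one^\top/n$ and $L_0\one=0$. The entries of $u$ are $\beta_l\mp1$ on a pair and $\beta_l$ on a singleton. So the entries of $L_0$ between different blocks are negative. Within a pair, the off-diagonal entries are $-1-(\beta_l-1)/n$ and $1-(\beta_l+1)/n$. Both are negative because $\beta_l\ge n$.

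Let $n_l$ be the size of block $l$, and put
\[
f_l(z)=\one^\top(zI-B_l)^{-1}\one=
\begin{cases}\dfrac{2(z-\beta_l)}{(z-\beta_l)^2+1},&n_l=2,\\[2ex] \dfrac1{z-\beta_l},&n_l=1.\end{cases}
\]
Since $\one^\top(zI-B_l)^{-1}B_l\one=zf_l(z)-n_l$, the determinant formula for a rank-one update gives
\begin{equation}\label{eq:det}
\det(zI-L_0)=\frac zn\det(zI-B)\,F(z),\qquad F=\sum_lf_l .
\end{equation}
Now delete an agent of block $l$. The same computation gives \eqref{eq:det} for the corresponding submatrices of $L_0$ and $B$, with one term of $F$ changed. If the block is a singleton, $f_l$ is replaced by $1/z$. If it is a pair with remaining agent $m$, then $f_l$ is replaced by
\[
\frac2z+\frac{u_m}{z(z-\beta_l)}=\frac{2-\theta}{z}+\frac{\theta}{z-\beta_l},\qquad \theta=\frac{u_m}{\beta_l}\in(0,2).
\]

In every case, $F$ is a sum of some number $g$ of \emph{pair terms} $2(z-c)/((z-c)^2+1)$ and of $n-2g$ \emph{simple terms} $\mu/(z-c)$ with mass $\mu>0$. The centers $c$ are distinct nonnegative multiples of $n$. If each pair term is given mass $2$, the total mass is $n$. At a real point $z$, each term is at most its mass divided by $|z-c|$ in modulus.

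At $z=c\pm1$, the pair term centered at $c$ equals $\pm1$, while the other terms contribute at most $(n-2)/(n-1)<1$ in modulus. Thus $F(c-1)<0<F(c+1)$, and $F$ has a zero in $(c-1,c+1)$. Near the center of a simple term, $F$ is negative on the left and positive on the right. Hence $F$ also passes from positive to negative in each of the $n-g-1$ gaps between consecutive centers, outside the intervals just used. This gives $n-1$ distinct positive zeros, and by \eqref{eq:det} they are eigenvalues.
\end{proof}

The next lemma turns a nonreal eigenvalue of $B$ into an unstable zero.

\begin{lemma}\label{lem:gain}
Let $\beta,\gamma>0$. The equation $\phi(s)=-\gamma(\beta+\ii)$ has a solution with $\re s>0$ for type (II) with $K=\kappa I$ if $\gamma>\kappa^2\beta$, and for type (III) if $\gamma r^2\beta(\beta^2+1)<1$.
\end{lemma}

\begin{proof}
Let $c>0$ and $\re\mu>0$. The roots of $t^2+ct+\mu$ are $-c/2\pm\sqrt\omega$ with $\omega=c^2/4-\mu$, and $(\re\sqrt\omega)^2=(|\omega|+\re\omega)/2$. So one root has positive real part if $|\omega|>c^2/4+\re\mu$, that is, if $(\im\mu)^2>c^2\re\mu$. For type (II), take $t=s$, $c=\kappa$ and $\mu=\gamma(\beta+\ii)$. For type (III), take $t=1/s$, $c=r$ and $\mu=1/(\gamma(\beta+\ii))$.
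\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $L=\gamma L_0$, where $\gamma$ satisfies the condition of Lemma \ref{lem:gain} for $\beta=\beta_k$, and hence for $\beta_1,\dots,\beta_k$. By Lemma \ref{lem:spec}, $L$ is diagonalizable, its kernel is spanned by $\one$, and its other eigenvalues $\mu$ are positive. The polynomials $s^2+\kappa s+\mu$ and $s^2+r\mu s+\mu$ are Hurwitz, so the network reaches consensus. Since $\phi(s)\notin(-\infty,0]$ for $\re s>0$, the last assertion of Lemma \ref{lem:spec} gives pinning stability.

Let $|S|<k$. There are $k$ pairs and at least $k+1$ blocks. So $S$ misses some pair $l$ and some other block $l'$. Put $\lambda=\beta_l+\ii$, and let $v$ equal $(1,-\ii)^\top$ on block $l$ and zero elsewhere. Then $Bv=\lambda v$ and $\one^\top v=1-\ii$. Choose an agent $a$ in block $l'$. As $\lambda$ is not an eigenvalue of $B_{l'}$, there is a vector $y$ supported on that block with $(B-\lambda I)y=e_a$. Set
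\[
x=y-\frac{\one^\top y}{1-\ii}\,v .
\]
Then $\one^\top x=0$, so $L_0x=Bx$ and $(L-\gamma\lambda I)x=\gamma e_a$. Lemma \ref{lem:gain} provides $s$ with $\re s>0$ and $\phi(s)=-\gamma\lambda$. The mode $(s,x)$ is launched at $a\notin S$ and is supported on the blocks $l$ and $l'$.
\end{proof}

\begin{remark}
Suppose that each monitored agent also reports the control signal computed by its protocol. A hidden mode then has $(Lx)_j=0$ for all $j\in S$. By \eqref{eq:left}, $\lfloor n/2\rfloor$ monitored agents then suffice without pinning stability. Theorem \ref{thm:lower} remains valid for such monitors, since its modes satisfy $x_j=(Lx)_j=0$ on $S$.
\end{remark}

\section{Further Discussion on Generic Weights}\label{sec:6}
The network \eqref{eq:L} is dense and directed, it is lightly damped for large $n$, and its weights obey exact relations. We now ask how many sensors are needed in situations that survive perturbation of the weights. Throughout this section,
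\[
p=4\ \text{ for type (I)},\qquad p=3\ \text{ for types (II) and (III)}.
\]
The weights of different arcs, including opposite arcs, are separate parameters.

\begin{theorem}\label{thm:generic}
Fix the type of the network and its gains.
\begin{enumerate}
\item[(1)] Every strongly connected digraph has a set of at most $\lceil n/p\rceil$ agents, depending only on the digraph and $p$, that is secure for Lebesgue-almost all positive arc weights.
\item[(2)] Let $n\ge p+1$, and let $K=\kappa I$ for types (I) and (II). There is a strongly connected digraph with an open set of arc weights, containing an undirected network, on which consensus is reached and $\sigma\ge\lfloor(n-1)/p\rfloor$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas on the support of a mode. The first is a dimension count in the spirit of the theory of generic zeros of structured systems \cite{WCD}. We prove it directly, because the diagonal of $L$ is not free.

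\begin{lemma}\label{lem:exit}
For almost all weights, the support $T$ of every mode satisfies $|\partial T|\le1$.
\end{lemma}

\begin{proof}
Fix $a$, a set $T$ with $|\partial T|\ge2$, and $j_0\in T$. There are finitely many such choices. Let $X$ be the complex variety of pairs $(s,x)$ such that all $\phi_j(s)$ are finite and nonzero, $\supp x=T$, and $x_{j_0}=1$. Its dimension is $|T|$. Allow complex weights $w\in\C^{\E}$. For fixed $(s,x)\in X$, consider the equations
\[
\sum_{m\to j}w_{jm}(x_m-x_j)=\phi_j(s)x_j,\qquad j\in(T\cup\partial T)\setminus\{a\}.
\]
There are at least $|T|+1$ of them, they are affine in $w$, and they involve disjoint sets of weights. None holds identically: the right side is nonzero if $j\in T$, and some coefficient on the left is nonzero if $j\in\partial T$. So their solution set is empty or has dimension at most $|\E|-|T|-1$. The variety of all solutions $(s,x,w)$ therefore has dimension at most $|\E|-1$. Its projection to $\C^\E$ lies in the zero set of a nonzero polynomial, whose real points form a null set.
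\end{proof}

\begin{lemma}\label{lem:path}
For any positive weights, if a mode has support $T\ne\V$, then $\G[T]$ contains a path with $p$ vertices.
\end{lemma}

\begin{proof}
Let the mode $(s,x)$ be launched at $a$. By \eqref{eq:nonreal} and conjugation, we may assume $\im s>0$. Write $M=M(s)$ and $\Phi=\Phi(s)$.

\emph{Step 1. If $\G[U]$ has no directed cycle of length three or more, then $M_U$ is invertible, and the diagonal entries of $M_U^{-1}$ are nonzero with arguments in $(-\pi/(p-2),0)$.}
Ordering $U$ by strong components makes $M_U$ block triangular, so we may assume that $\G[U]$ is strongly connected. Every arc then lies on a cycle of length two, and $\G[U]$ is a tree with arcs in both directions. A positive diagonal similarity therefore takes $L_U$ to a symmetric matrix $H$, which is positive semidefinite by Gershgorin's theorem. This similarity changes neither $\Phi_U$ nor the diagonal of the inverse. For $y\ne0$, the number $y^*(\Phi_U+H)y$ has positive imaginary part by \eqref{eq:im}. For type (I) it also has positive real part. Hence $\Phi_U+H$ is invertible. For $y=(\Phi_U+H)^{-1}e_j$ the number equals $\bar y_j$, which proves the claim.

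Assume from now on that $\G[T]$ has no path with $p$ vertices.

\emph{Step 2. We have $a\in T$, and $\G[T\setminus\{a\}]$ has no directed cycle of length three or more.}
If $p=3$, then $\G[T]$ has no such cycle. So $M_T$ is invertible by Step 1, and \eqref{eq:mode} forces $a\in T$. If $p=4$, let $U$ consist of the vertices of $T$ that cannot be reached from $a$ within $\G[T]$, with $U=T$ if $a\notin T$. Then $M_Ux_U=0$, and strict diagonal dominance forces $U=\emptyset$. A cycle of length three or more in $\G[T\setminus\{a\}]$ would now give a path from $a$ with at least four vertices.

\emph{Step 3. After scaling so that $x_a=1$, we have $\im x_j<0$ for all $j\in T\setminus\{a\}$.}
Suppose that $M_Uz$ is a multiple of $e_v$, and that $M_{U'}$ is invertible for $U'=U\setminus\{v\}$. Then
\[
z_{U'}=z_v\sum_{m\in U'}w_{mv}\,M_{U'}^{-1}e_m .
\]
Apply this to $x_T$ with $v=a$, and then repeatedly to the columns on the right. Steps 1 and 2 provide the inverses. We obtain
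\[
x_j=\sum_{a=v_0\to\dots\to v_q=j}\ \prod_{l=1}^q w_{v_lv_{l-1}}\Bigl(M_{T\setminus\{v_0,\dots,v_{l-1}\}}^{-1}\Bigr)_{v_lv_l},
\]
where the sum is over the paths from $a$ to $j$ in $\G[T]$. Each has $1\le q\le p-2$, so each summand has its argument in $(-\pi,0)$. The sum is not empty because $x_j\ne0$. This proves the claim.

Finally, choose $h\in\partial T$. Since $h\ne a$, \eqref{eq:mode} gives $\sum_{m\in T}w_{hm}x_m=0$. Taking imaginary parts yields $w_{hm}=0$ for all $m\in T\setminus\{a\}$, and then $w_{ha}=0$. This contradicts $h\in\partial T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
(1) Fix a root $\rho\in\V$. Call $T\subset\V\setminus\{\rho\}$ a \emph{pocket} if $\G[T]$ contains a path with $p$ vertices and $\partial T$ is a single vertex, its \emph{exit}. By Lemmas \ref{lem:exit} and \ref{lem:path}, for almost all weights the support of every mode either contains $\rho$ or is a pocket. It suffices to find a small set that contains $\rho$ and meets every pocket.

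Start with $S=\{\rho\}$. While some pocket is disjoint from $S$, choose such a pocket $T$ whose exit $h$ has the largest directed distance to $\rho$. Choose a path $P$ with $p$ vertices in $\G[T]$, and add its last vertex to $S$.

The chosen paths are disjoint. Indeed, suppose that a pocket $T'$ chosen later meets $P$. It does not contain the last vertex of $P$, so $P$ leaves $T'$, and the exit $h'$ of $T'$ lies on $P\subset T$. Every path from $h'$ to $\rho$ then passes through $h\neq h'$. Thus $h'$ is farther from $\rho$ than $h$ is. Since $T'$ was available when $T$ was chosen, this is a contradiction. The paths also avoid $\rho$, so $|S|\le1+\lfloor(n-1)/p\rfloor=\lceil n/p\rceil$.

(2) We replicate the mechanism of a short weak path and a long strong path \cite{TR}. Take $\lfloor(n-1)/p\rfloor$ undirected cycles $h,v_1,\dots,v_p,h$ that share only the hub $h$. Attach the remaining agents to $h$ as leaves. Give each edge $hv_1$ the weight $\varepsilon\gamma$, and all other edges the weight $\gamma$.

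In each cycle we seek a mode launched at $v_1$ that is supported in $\{v_1,\dots,v_p\}$ and has $x_{v_p}=1$. Put $t=2+\phi(s)/\gamma$. The equations \eqref{eq:mode} at $v_p,\dots,v_2$ give in turn $x_{v_{p-1}}=t$, $x_{v_{p-2}}=t^2-1$ and, if $p=4$, $x_{v_1}=t^3-2t$. The only remaining equation is $\varepsilon x_{v_1}+1=0$, at the hub.

For $p=3$ take $\varepsilon=1/2$. The equation becomes $t^2+1=0$, which holds for $\phi(s)=-\gamma(2+\ii)$. Lemma \ref{lem:gain} gives a solution with $\re s>0$ for a suitable $\gamma$. For $p=4$ take $\varepsilon=1/204$. The equation becomes
\[
t^3-2t+204=(t+6)(t^2-6t+34)=0 .
\]
The root $t=3+5\ii$ gives $s=\gamma-\kappa+5\gamma\ii$, which has positive real part for $\gamma>\kappa$. In both cases a secure set must meet each of the disjoint sets $\{v_1,\dots,v_p\}$.

Under a small perturbation of the arc weights, the same elimination gives a polynomial equation in $\phi(s)$ with nearby coefficients. So a solution with $\re s>0$ persists in every cycle. Consensus persists too, because the eigenvalue $0$ of $L$ stays simple and the others stay close to positive numbers.
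\end{proof}

\section{Examples}\label{sec:7}

\begin{example}
For $n=5$ and $\gamma=5$, construction \eqref{eq:L} gives
\[
L=\begin{bmatrix}
21&-9&-4&-4&-4\\
-1&19&-6&-6&-6\\
-9&-9&41&-14&-9\\
-11&-11&-6&39&-11\\
-15&-15&-15&-15&60
\end{bmatrix}.
\]
Use protocol (II) with $\kappa=0.2$. Without an attack, the disagreement between the agents decays like $e^{-0.1t}$. Direct substitution verifies the following modes.
\begin{center}
\begin{tabular}{cccc}
\hline
$a$ & $x^\top$ & $-(s^2+0.2s)$ & $s$ (rounded)\\
\hline
$5$ & $(1,\,-\ii,\,0,\,0,\,\ii-1)$ & $25+5\ii$ & $0.40-5.02\ii$\\
$5$ & $(0,\,0,\,1,\,-\ii,\,\ii-1)$ & $50+5\ii$ & $0.25-7.08\ii$\\
$3$ & $(-5-3\ii,\,-3+5\ii,\,10-2\ii,\,-2,\,0)$ & $25+5\ii$ & $0.40-5.02\ii$\\
\hline
\end{tabular}
\end{center}
Every agent is at rest in one of them, so no single sensor is secure. The set $\{1,3\}$ is maximal independent, because $(-9,-4,-4)$ and $(-9,-14,-9)$ are not proportional. By Theorem \ref{thm:upper}, $\sigma=2$.
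\end{example}

\begin{example}
Take nine single integrators with $K=0$, arranged in two undirected pentagons with a common vertex $h$. In each pentagon $h,v_1,\dots,v_4$, give the edge $hv_1$ the weight $1/204$ and the other edges the weight $1$. An attack at $v_1$ with $s=1+5\ii$ sustains the mode
\[
(x_{v_1},x_{v_2},x_{v_3},x_{v_4})=(-204,\ -17+30\ii,\ 3+5\ii,\ 1),
\]
in which the other five agents are at rest. Wherever a single sensor is placed, the attacker can use one of the two pentagons.
\end{example}

\section{Conclusion}\label{sec:8}
The single sensor of \cite{CWC} owes its success to the exclusion of oscillatory attacks. When these are allowed, the worst case rises to exactly $\lfloor(n-1)/2\rfloor$ sensors for the cone-invariant systems \eqref{eq:class} of order $n\ge5$. It is within one of this number for pinning-stable networks of double integrators, where a greedy rank test on the Laplacian gives the upper bound. For almost all arc weights, the worst-case fractions are $1/3$ for double integrators and $1/4$ for single integrators. Two constants remain open. For single integrators with arbitrary weights, the fraction lies between $1/4$ and $1/2$. For double integrators without pinning stability, it lies between $1/2$ and $2/3$.

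\end{document}
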